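\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\Q}{\mathcal Q}
\newcommand{\T}{\mathcal T}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[A short convergence proof for optimal switching]{A short convergence proof for optimal switching under partial information in the Kalman--Bucy setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

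\begin{abstract}
Li, Nystr\"om and Olofsson stated an $L^2$ error bound for a regression Monte Carlo scheme for optimal switching under partial information. We give a short analysis of the scheme in their setting: Kalman--Bucy dynamics with coefficients Lipschitz in time, bounded Lipschitz payoffs, and positive Lipschitz switching costs which depend on time only and obey the triangle inequality. Averaged over the simulated paths, the errors telescope. If the state is projected onto the localization box at every step, as their dynamic programming recursion presupposes, we obtain their bound with a smaller statistical term and with no lower bound on cell probabilities. If the finished Euler paths are projected instead, the same bound holds once the box is enlarged by any fixed factor. Without enlargement it holds with the localization tolerance $\e$ replaced by $\e^\kappa$, for any $\kappa\in(0,1)$, and an example shows that $\kappa=1$ is then false.
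\end{abstract}

\maketitle

\section{Introduction}
\noindent
Optimal switching is a standard model for valuing a facility, such as a power plant, which can be operated in several modes. Each mode yields a payoff depending on a random environment, and each change of mode has a price. When the environment is observed, the value can be described by variational inequalities or by reflected backward stochastic differential equations, see \cite{DHP,HT}, and it can be computed by regression or by quantization, see \cite{CL,GKP,ACLP}.

\subsection{Optimal switching problems under partial information}
Suppose instead that the environment $X_t\in\R^{N_1}$ is hidden and that only $Y_t\in\R^{N_2}$ is seen, where
\begin{equation}\label{sde}
\begin{aligned}
dX_t&=F_tX_t\,dt+C_t\,dW_t,& X_0&\sim\N(m,\theta),\\
dY_t&=G_tX_t\,dt+dU_t,& Y_0&=y.
\end{aligned}
\end{equation}
Here $W$ and $U$ are Brownian motions, and $W,U,X_0$ are independent. Let $(\F^Y_t)$ be the filtration of $Y$, and let $\Q=\{1,\dots,d\}$ be the set of modes. A strategy $\mu$ starting from $j_0=i$ consists of $\F^Y$-stopping times $\tau_1\le\tau_2\le\cdots$ and $\F^Y_{\tau_n}$-measurable modes $j_n$. With $\mu_s$ denoting the mode after all switches made up to and including time $s$, the value is
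\begin{equation}\label{value}
v_i=\sup_\mu J(\mu),\qquad
J(\mu)=\E\biggl[\int_0^Tf_{\mu_s}(X_s,Y_s,s)\,ds-\sum_{\tau_n\le T}c_{j_{n-1},j_n}(\tau_n)\biggr].
\end{equation}

Li, Nystr\"om and Olofsson \cite{LNO} approximate $v_i$ by a number $\tilde v_i$ computed from $M$ Euler paths with time step $\delta$. The paths are confined to a box, chosen with tolerance $\e$, and conditional expectations are replaced by sample means over cells of side $\Delta$. Their main result, Theorem~6.1 (we refer throughout to the arXiv version), is the estimate
\begin{multline}\label{LNObound}
\Bigl\|\max_{i\in\Q}|v_i-\tilde v_i|\Bigr\|_{L^2}\le C_1\biggl\{\Bigl(\delta\log\frac{2T}\delta\Bigr)^{1/2}+\delta^{1/2}+\delta+\e+\frac\Delta\delta\\
+\frac{1+C_2}{\delta\sqrt{Mp_{\min}}}+\frac{1+C_2}{\delta Mp_{\min}}\biggr\},
\end{multline}
together with the convergence which follows from it. Here $p_{\min}$ is the least probability of a cell at a grid date, and $C_2$ may depend on $\e$.

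Their proof passes through four intermediate value functions. It uses dynamic programming in continuous time, the Kushner--Stratonovich equation, moments of the Brownian modulus of continuity, and two regression lemmas of A\"id, Campi, Langren\'e and Pham \cite{ACLP}. The analysis in \cite{ACLP} has recently been extended to mode-dependent diffusions in \cite{LM}. For a treatment of a special case of \eqref{value} by partial differential equations, see \cite{O}.

\subsection{Contribution of the paper}
We give a proof which has one intermediate value function and needs none of the tools just listed. It rests on the fact that averaging within cells preserves the average over the whole sample. This is true for any function, including one computed from the same sample. Hence the sample averages of the errors telescope, and only deterministic Lipschitz functions are left to be estimated. The random denominators of the cell means cancel, and a variance computation bounds the statistical error by a multiple of $\sqrt{R/(\delta M)}$, where $R\le1/p_{\min}$ counts cells.

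Two points in the formulation of \eqref{LNObound} have to be settled. Firstly, the minimum defining $p_{\min}$ in \cite{LNO} includes the date $0$, when the state is deterministic, so it vanishes as soon as there are two cells. We take the minimum over cells of positive probability. Secondly, the localized process is introduced in \cite[Section 5.3]{LNO} as the projection of the Euler path, while the recursion in \cite[Section 5.4]{LNO} treats it as restarting from its projected position. These are different processes, and we treat both. For the restarted process we prove \eqref{LNObound} in full. For the projected path we prove the convergence assertion in full, and we prove \eqref{LNObound} either for a slightly enlarged box or with $\e^\kappa$, $\kappa<1$, in place of $\e$. Some such change is necessary, since for the projected path \eqref{LNObound} itself is false.

Several ingredients are taken from earlier work. Rounding switching times to the grid is used in \cite{GKP,ACLP,LNO}, and the rate $\delta^{1/2}$ for costs independent of the state is in \cite{ACLP}. The closest relative of our statistical argument is the analysis by Bally and Pag\`es \cite{BP} of quantization trees for optimal stopping with simulated transition weights. Propagating errors in an empirical norm, and statistical errors of order $\sqrt{R/(\delta M)}$, are familiar from the work of Lemor, Gobet and Warin \cite{LGW}, who handle general bases by means of covering numbers. Lemma~\ref{lem:reg} below is an elementary analogue of \cite[Theorem 11.1]{GKKW}. The barrier in Proposition~\ref{prop:E2} is the usual comparison device for monotone schemes.

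\subsection{Organization of the paper}
Sections 2 and 3 collect the assumptions and the three textbook results which we use. Section 4 describes the scheme. The main result, Theorem~\ref{thm:main}, is stated and proved in Section 5. Section 6, which is not needed for that proof, contains the counterexample, and Section 7 concludes.

\section{Preliminaries and Assumptions}\label{sec:prel}
\noindent
We assume throughout that $F,C,G$ and the costs $c_{i,j}$ are Lipschitz functions on $[0,T]$, that the payoffs $f_i$ are bounded and Lipschitz, and that for some $\nu>0$
\begin{equation}\label{costs}
c_{i,i}=0,\qquad c_{i,j}\ge\nu\quad(i\ne j),\qquad c_{i,l}\le c_{i,j}+c_{j,l}.
\end{equation}
All of this is contained in the assumptions of \cite[Section 2]{LNO}. We drop the boundedness of the drifts required there, which in the linear case would force $F=G=0$.

We write $\|\cdot\|$ for the norm of $L^2(\P)$ and put $\|f\|_\infty=\max_i\sup|f_i|$. For vectors indexed by $\Q$ we use the maximum norm $|\cdot|_\infty$. The letter $K$ denotes constants which depend only on the data in \eqref{sde}--\eqref{value}, unless otherwise stated. Let $\delta=T/N$ and $t_k=k\delta$. The increment of a process $V$ from date $t_k$ to date $t_{k+1}$ is written $\partial_kV$.

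We recall two standard facts. Let $dV_t=a_tV_t\,dt+s_t\,dB_t$, where $a,s$ are Lipschitz matrix functions and $V_0\in L^2$ is independent of the Brownian motion $B$. Then the Euler scheme $\bar V$ started at $V_0$ satisfies
\begin{equation}\label{euler}
\|V_t-\bar V_k\|\le K\delta^{1/2}\quad\text{for }|t-t_k|\le\delta,\qquad \bigl\|\max_k|\bar V_k|\bigr\|\le K,
\end{equation}
see \cite[Chapter 10]{KP}. Next, if $(\gamma_j)$ is a finite centered Gaussian family with variances at most $\sigma^2$, then the Borell--TIS inequality \cite[Theorem 2.1.1]{AT} states that
\begin{equation}\label{borell}
\P\bigl(\max_j\gamma_j>\E\max_j\gamma_j+u\bigr)\le e^{-u^2/(2\sigma^2)},\qquad u>0.
\end{equation}
This inequality is needed only for the projected path.

\section{The filtering problem}
\noindent
The Kalman--Bucy theorem, see \cite[Chapters 2 and 6]{BC}, says that the law of $X_t$ given $\F^Y_t$ is $\N(m_t,\theta_t)$, where $(m_0,\theta_0)=(m,\theta)$,
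\[
\dot\theta_t=F_t\theta_t+\theta_tF_t^*-\theta_tG_t^*G_t\theta_t+C_tC_t^*,\qquad
dm_t=F_tm_t\,dt+\theta_tG_t^*\,dI_t,
\]
and the innovation $I_t=Y_t-y-\int_0^tG_sm_s\,ds$ is an $\F^Y$-Brownian motion. Thus $Z_t=(m_t,Y_t)$ starts at $z_0=(m,y)$ and solves
\[
dZ_t=A_tZ_t\,dt+\Sigma_t\,dI_t,\qquad
A_t=\begin{pmatrix}F_t&0\\G_t&0\end{pmatrix},\quad
\Sigma_t=\begin{pmatrix}\theta_tG_t^*\\ \Id\end{pmatrix}.
\]
The estimate \eqref{euler} applies to this equation, and also to the equation for $(X_t,m_t,Y_t)$ driven by $(W,U)$. For $z=(z',z'')\in\R^{N_1}\times\R^{N_2}$, let $g_i(z,t)$ be the integral of $f_i(\cdot,z'',t)$ against $\N(z',\theta_t)$. Then $g_i$ is bounded by $\|f\|_\infty$, it is Lipschitz in $z$ uniformly in $t$, and
\begin{equation}\label{g}
\E[f_i(X_t,Y_t,t)\mid\F^Y_t]=g_i(Z_t,t).
\end{equation}

\section{The numerical approximation scheme}

\subsection{Step 1 -- Time discretization}
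As in \cite{LNO}, one simulates the Euler scheme of $(X_t,m_t,Y_t)$, started at $(X_0,m,y)$:
\begin{align*}
\partial_k\bar X&=\delta F_{t_k}\bar X_k+C_{t_k}\partial_kW,&
\partial_k\bar Y&=\delta G_{t_k}\bar X_k+\partial_kU,\\
\partial_k\bar m&=\delta F_{t_k}\bar m_k+\theta_{t_k}G_{t_k}^*\iota_k,&
\iota_k&:=\partial_k\bar Y-\delta G_{t_k}\bar m_k.
\end{align*}
With $\bar Z_k=(\bar m_k,\bar Y_k)$ and $\Phi_k(z,u)=z+\delta A_{t_k}z+\Sigma_{t_k}u$, we have $\bar Z_{k+1}=\Phi_k(\bar Z_k,\iota_k)$.

\subsection{Step 2 -- Space localization}
Let $D=[-a_1,a_1]^{N_1}\times[-a_2,a_2]^{N_2}$ contain $z_0$, and let $p$ be the projection onto $D$. The localized path $\zeta$ starts at $z_0$ and follows one of the two rules discussed in the introduction:
\[
\text{(L1)}\quad\zeta_{k+1}=p\,\Phi_k(\zeta_k,\iota_k),\qquad\qquad
\text{(L2)}\quad\zeta_k=p\,\bar Z_k.
\]
In either case, the localization assumption of \cite{LNO} is
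\begin{equation}\label{loc}
\E|\bar Z_k-\zeta_k|\le\e,\qquad 0\le k\le N.
\end{equation}

\subsection{Step 3 -- Regression on the sample}
Partition $D$ into a grid of cubes of side $\Delta$, called cells, and let $\zeta^1,\dots,\zeta^M$ be independent copies of $\zeta$. For a function $\varphi$ on $D$, let $\tilde P_k\varphi(z)$ be the mean of $\varphi(\zeta^\ell_{k+1})$ over those $\ell$ for which $\zeta^\ell_k$ lies in the cell of $z$. If there is no such $\ell$, let it be $0$. For $u:D\to\R^d$ put
\[
(\T_ku)_i(z)=\max_{j\in\Q}\bigl\{\delta g_j(z,t_k)-c_{i,j}(t_k)+u_j(z)\bigr\}.
\]
The scheme, with $\tilde P_k$ acting on each component, is
\[
\tilde w_N=0,\qquad\tilde w_k=\T_k\tilde P_k\tilde w_{k+1},\qquad\tilde v=\tilde w_0(z_0).
\]
Note that the same $M$ paths are used at all dates.

\section{Convergence analysis}
\noindent
The parameters of the scheme are $\delta$, $\e$, $\Delta$ and $M$. Let $R$ be the maximum over $k$ of the number of cells $B$ with $\P(\zeta_k\in B)>0$, and put
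\[
\mathcal E=\Bigl\|\max_{i\in\Q}|v_i-\tilde v_i|\Bigr\|,\qquad
\mathcal R=\delta^{1/2}+\frac\Delta\delta+\sqrt{\frac R{\delta M}}.
\]

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:prel} the following hold, with constants independent of $\delta,\e,\Delta,M$ and $D$.
\begin{enumerate}
\item[(i)] Under {\rm(L1)} and \eqref{loc}, $\mathcal E\le K(\mathcal R+\e)$.
\item[(ii)] Under {\rm(L2)} and \eqref{loc}, $\mathcal E\le K_\kappa(\mathcal R+\e^\kappa)$ for every $\kappa\in(0,1)$.
\item[(iii)] Under {\rm(L2)}, if $\lambda>1$ and \eqref{loc} holds for the box $\lambda^{-1}D$, then $\mathcal E\le K_\lambda(\mathcal R+\e)$.
\end{enumerate}
In particular, under either rule and \eqref{loc}, $\mathcal E\to0$ when $\e$, $\delta$, $\Delta/\delta$ and $R/(\delta M)$ tend to $0$.
\end{theorem}

Since the cells are disjoint, $Rp_{\min}\le1$, and so $\sqrt{R/(\delta M)}\le\sqrt T/(\delta\sqrt{Mp_{\min}})$. Thus (i) and (iii) give \eqref{LNObound} with $C_2=0$, and without its first, third and last terms.

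To define the intermediate value function, let $\Xi_0=\xi_0=z_0$ and
\begin{equation}\label{chains}
\Xi_{k+1}=\Phi_k(\Xi_k,\partial_kI),\qquad\xi_{k+1}=p\,\Phi_k(\xi_k,\partial_kI).
\end{equation}
Then $\Xi$ is the Euler scheme of $Z$, and $\xi$ is a Markov chain in $D$ with transition operators $P_k\varphi(z)=\E\varphi(p\,\Phi_k(z,\partial_kI))$. Set
\[
w_N=0,\qquad w_k=\T_kP_kw_{k+1}.
\]
We have $\mathcal E\le E_1+\|E_2\|$, where
\[
E_1=|v-w_0(z_0)|_\infty,\qquad E_2=|w_0(z_0)-\tilde w_0(z_0)|_\infty.
\]

\subsection{Preliminary lemmas}
Directly from the definitions,
\begin{equation}\label{basic}
|\T_ku-\T_ku'|_\infty\le|u-u'|_\infty\ \text{ pointwise},\qquad\Lip(P_k\varphi)\le(1+K\delta)\Lip(\varphi),
\end{equation}
and $|\T_k0|_\infty\le\delta\|f\|_\infty$. As the costs do not depend on $z$, we also have $\Lip(w_k)\le K\delta+(1+K\delta)\Lip(w_{k+1})$. Hence
\begin{equation}\label{bounds}
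|v|_\infty,\ |w_k|_\infty,\ |\tilde w_k|_\infty\le T\|f\|_\infty,\qquad\Lip(w_k)\le K.
\end{equation}

The inputs $\iota_k$ need not be independent, because $\bar m$ is not the exact filter of $\bar X$. The first lemma shows that they nearly are. Let $\G_k=\sigma(\bar Y_0,\dots,\bar Y_k)$, and note that $\zeta_k$ is $\G_k$-measurable.

\begin{lemma}\label{lem:innov}
There are $\G_{k+1}$-measurable vectors $\beta_k\sim\N(0,\delta\,\Id)$, with $\beta_k$ independent of $\G_k$, such that $\|\iota_k-\beta_k\|\le K\delta^{3/2}$.
\end{lemma}

\begin{proof}
Let $\bar\Gamma$ be a coordinate of $\bar X_k-\bar m_k$, and let $\Gamma$ be the same coordinate of $X_{t_k}-m_{t_k}$. All variables are jointly Gaussian, so
\[
b:=\E[\bar\Gamma\mid\G_k]=h+\sum_{l<k}h_l\cdot\partial_l\bar Y
\]
with constant $h,h_l$. Since $U$ is independent of $\bar X$, we have $\delta\sum|h_l|^2\le\|b\|^2$, and therefore $\sum|h_l|\le\sqrt T\|b\|/\delta$. Let $b'$ be the same expression with $Y$ in place of $\bar Y$. By \eqref{euler}, $\|\partial_lY-\partial_l\bar Y\|\le K\delta^{3/2}$, so $\|b-b'\|\le K\delta^{1/2}\|b\|$. Being $\F^Y_{t_k}$-measurable, $b'$ is orthogonal to $\Gamma$. Hence
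\[
\|b\|^2=\E[b\bar\Gamma]=\E[b(\bar\Gamma-\Gamma)]+\E[(b-b')\Gamma]\le K\delta^{1/2}\|b\|.
\]
As $\iota_k=\delta G_{t_k}(\bar X_k-\bar m_k)+\partial_kU$, this gives $\|\E[\iota_k\mid\G_k]\|\le K\delta^{3/2}$. The Gaussian vector $\iota_k-\E[\iota_k\mid\G_k]$ is independent of $\G_k$ and has covariance $\delta Q$, where $\Id\le Q\le(1+K\delta)\Id$. Take $\beta_k=Q^{-1/2}(\iota_k-\E[\iota_k\mid\G_k])$.
\end{proof}

Write $\langle\varphi\rangle_k=M^{-1}\sum_\ell\varphi(\zeta_k^\ell)$. The operator $\tilde P_k$ is linear and preserves order. Summing cell by cell, we see that
\begin{equation}\label{tower}
\langle\tilde P_k\varphi\rangle_k=\langle\varphi\rangle_{k+1}
\end{equation}
for every $\varphi$, whether or not it depends on the sample. Let $S=D$ under (L1), and let $S$ be the union of the cells not meeting $\partial D$ under (L2). In both cases,
\begin{equation}\label{step}
\zeta_{k+1}=p\,\Phi_k(\zeta_k,\iota_k)\quad\text{whenever }\zeta_k\in S.
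\end{equation}

\begin{lemma}\label{lem:reg}
If $\varphi:D\to\R$ is deterministic and Lipschitz, then
\[
\bigl\|\langle\one_S|\tilde P_k\varphi-P_k\varphi|\rangle_k\bigr\|\le K\Lip(\varphi)\,\delta\mathcal R.
\]
\end{lemma}

\begin{proof}
Let $\Lip(\varphi)\le1$ and put $\eta=\varphi(p\,\Phi_k(\zeta_k,\beta_k))-P_k\varphi(\zeta_k)$. Then $\E[\eta\mid\G_k]=0$ and $\|\eta\|^2\le K\delta$. If $\zeta_k$ and $z$ lie in the same cell $B\subset S$, then \eqref{step} and \eqref{basic} give
\[
|\varphi(\zeta_{k+1})-P_k\varphi(z)-\eta|\le K(\Delta+|\iota_k-\beta_k|).
\]
Average over the paths which are in $B$ at date $t_k$, and then sum over their positions $z$. The number of these paths cancels, leaving
\[
\langle\one_B|\tilde P_k\varphi-P_k\varphi|\rangle_k\le\biggl|\frac1M\sum_\ell\eta^\ell\one_B(\zeta^\ell_k)\biggr|+\frac KM\sum_\ell\bigl(\Delta+|\iota_k^\ell-\beta_k^\ell|\bigr)\one_B(\zeta_k^\ell).
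\]
The first sum has independent centered terms, so the first term has norm $M^{-1/2}\|\eta\one_B(\zeta_k)\|$. At most $R$ cells contribute, and by the Cauchy--Schwarz inequality these norms add up to at most $\sqrt{R/M}\,\|\eta\|\le K\sqrt{\delta R/M}$. By Lemma~\ref{lem:innov}, the sum over $B$ of the second terms has norm at most $K(\Delta+\delta^{3/2})$.
\end{proof}

\subsection{Step 1: Controlling $E_1$}

\begin{proposition}\label{prop:E1}
$E_1\le K\bigl(\delta^{1/2}+\max_k\E[1\wedge|\Xi_k-\xi_k|]\bigr)$.
\end{proposition}

\begin{proof}
Since $\partial_kI$ is independent of $\F^Y_{t_k}$, backward induction shows that the $i$-th component of $w_0(z_0)$ is the maximum of
\[
J'(\alpha)=\E\sum_{k<N}\bigl[\delta g_{\alpha_k}(\xi_k,t_k)-c_{\alpha_{k-1},\alpha_k}(t_k)\bigr]
\]
over $\F^Y_{t_k}$-measurable modes $\alpha_k$, with $\alpha_{-1}=i$. Regard $\alpha$ as the strategy which is in mode $\alpha_k$ on $[t_k,t_{k+1})$. For $s$ in this interval, \eqref{euler} and \eqref{g} give
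\[
\bigl|\E f_{\alpha_k}(X_s,Y_s,s)-\E g_{\alpha_k}(\Xi_k,t_k)\bigr|\le K\delta^{1/2}.
\]
As $g$ is bounded and Lipschitz, $|J(\alpha)-J'(\alpha)|$ obeys the asserted bound. It remains to show that $v_i\le\sup_\alpha J(\alpha)+K\delta$.

In \eqref{value} we need only consider strategies $\mu$ which are at least as good as never switching. The number $n$ of switches of such a strategy satisfies $\nu\,\E n\le2T\|f\|_\infty$. Take $\alpha_k=\mu_{t_k}$. Then $\alpha$ and $\mu$ differ for a total time of at most $n\delta$. Postponing a switch to the next grid date raises its cost by at most $K\delta$. By \eqref{costs}, merging simultaneous switches and discarding those at $T$ does not raise the cost. Hence $J(\mu)\le J(\alpha)+K\delta\,\E n\le J(\alpha)+K\delta$.
\end{proof}

\subsection{Step 2: Controlling $E_2$}
Let $q$ be the probability that $\dist(\Xi_k,D^c)<2$ for some $k\le N$. Outside this event, $\xi=\Xi$.

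\begin{proposition}\label{prop:E2}
We have $\|E_2\|\le K\mathcal R$ under {\rm(L1)}, and $\|E_2\|\le K(\mathcal R+q)$ under {\rm(L2)}.
\end{proposition}

\begin{proof}
Under (L1), put $e_k=|\tilde w_k-w_k|_\infty$. By \eqref{basic},
\begin{equation}\label{rec}
e_k\le\tilde P_ke_{k+1}+\one_S\sum_\varphi|\tilde P_k\varphi-P_k\varphi|,
\end{equation}
where $\varphi$ runs over the $d$ components of $w_{k+1}$. Apply $\langle\cdot\rangle_k$, use \eqref{tower}, and sum over $k$. Since $e_N=0$ and all paths start at $z_0$, Lemma~\ref{lem:reg} and \eqref{bounds} yield
\begin{equation}\label{tele}
\|e_0(z_0)\|\le\sum_{k<N}\sum_\varphi\bigl\|\langle\one_S|\tilde P_k\varphi-P_k\varphi|\rangle_k\bigr\|\le K\mathcal R.
\end{equation}

Under (L2) we subtract a barrier, which absorbs the error in the boundary cells. By \eqref{bounds} we may assume that $\Delta\le1$. Let
\[
\chi(z)=2T\|f\|_\infty\bigl(2-\dist(z,\partial D)\bigr)^+,\qquad\psi_N=\chi,\qquad\psi_k=\max\{\chi,P_k\psi_{k+1}\}.
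\]
By backward induction, $\Lip(\psi_k)\le K$ and $\psi_0(z_0)\le\E\max_k\chi(\xi_k)\le Kq$. Now put $e_k=(|\tilde w_k-w_k|_\infty-\psi_k)^+$. Outside $S$ we have $\psi_k\ge2T\|f\|_\infty$, so $e_k=0$ there. Moreover,
\[
\tilde P_k|\tilde w_{k+1}-w_{k+1}|_\infty-\psi_k\le\tilde P_ke_{k+1}+\tilde P_k\psi_{k+1}-P_k\psi_{k+1}.
\]
Thus \eqref{rec} holds again, with $\psi_{k+1}$ added to the list of functions $\varphi$. So does \eqref{tele}, and $E_2\le e_0(z_0)+\psi_0(z_0)$.
\end{proof}

\subsection{The final proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of {\rm(i)}]
Running the recursions \eqref{chains} with inputs $\iota_k$ produces $(\bar Z,\zeta)$. Running them with inputs $\beta_k$ produces a pair with the law of $(\Xi,\xi)$. Each step is $(1+K\delta)$-Lipschitz in the state, so the two pairs differ by at most $K\sum_k|\iota_k-\beta_k|$. By Lemma~\ref{lem:innov} and \eqref{loc}, it follows that $\E|\Xi_k-\xi_k|\le\e+K\delta^{1/2}$. Now apply Propositions~\ref{prop:E1} and~\ref{prop:E2}.
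\end{proof}

\begin{proof}[Proof of {\rm(ii)} and {\rm(iii)}]
Put $\lambda=1$ in (ii) and $\kappa=1$ in (iii), so that $\kappa<\lambda^2$, and let $K$ depend on $\kappa$ and $\lambda$. The two propositions give $\mathcal E\le K(\mathcal R+q)$, so it suffices to show that $q\le K\e^\kappa$. By \eqref{bounds} we may assume that $\delta$ is small.

Consider one of the two blocks of coordinates of $Z=(m_t,Y_t)$. Let $a$ be the corresponding half-side of $D$, and let $\sigma$ be the largest standard deviation on $[0,T]$ of a coordinate in this block. Suppose that $\sigma>0$, and choose $0<s<\sigma<s'$ with $\kappa s'^2\le\lambda^2s^2$. By \eqref{euler}, the largest standard deviations in this block for $\bar Z$ and for $\Xi$ tend to $\sigma$ as $\delta\to0$, while the means and $\E\max_k|\Xi_k|$ stay bounded. Hence, with $j$ ranging over the block,
\[
\e\ge\max_{j,k}\P\bigl(|\bar Z_k^j|>a/\lambda+1\bigr)\ge K^{-1}e^{-a^2/(2\lambda^2s^2)},
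\]
and \eqref{borell} gives
\[
\P\bigl(\max_{j,k}|\Xi_k^j|>a-2\bigr)\le Ke^{-a^2/(2s'^2)}\le K\e^\kappa.
\]
Adding the bounds for the two blocks proves the claim.

The case $\sigma=0$ can occur only for the first block, and then $\theta_tG_t^*\equiv0$. So $\bar m$ is deterministic and bounded, and it equals the first block of $\Xi$. Enlarging $a_1$ then changes neither $R$ nor the grouping of the paths into cells. It moves each $\zeta_k^\ell$ by at most $\e$, and so changes $\tilde v$ by at most $K(\e\wedge1)$. We may therefore take $a_1$ so large that this block does not contribute to $q$.
\end{proof}

\begin{remark}
The proof of (i) uses nothing about the inputs $\iota_k$ beyond Lemma~\ref{lem:innov}. It therefore also covers the exactly Markovian variant in which the signal is redrawn from the current Gaussian filter at each step. There the inputs are independent, with laws $\N(0,\delta\,\Id+\delta^2G_{t_k}\theta_{t_k}G_{t_k}^*)$, and the lemma is immediate.
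\end{remark}

\section{An example}
\noindent
We show that under (L2) and \eqref{loc} the term $\e$ in \eqref{LNObound} is too small. The reason is that \eqref{loc} controls one date at a time, while different paths may leave the box at different dates.

\begin{proposition}\label{prop:ex}
There are smooth data satisfying the assumptions of Section~\ref{sec:prel}, a constant $c>0$, and a sequence of tolerances $\e\to0$, each with a box $D$, such that the following holds under {\rm(L2)}. Condition \eqref{loc} is satisfied for all large $N$, and with $N\in4\mathbb N$ and $\Delta=a_1/N^2$,
\[
\liminf_{N\to\infty}\lim_{M\to\infty}\mathcal E\ge c\,\e\sqrt{\log(1/\e)}.
\]
\end{proposition}

In the same limit, the right-hand side of \eqref{LNObound} tends to $C_1\e$.

\begin{proof}
\emph{The data.} Let $T=4$, $d=N_1=N_2=2$ and $(m,\theta,y)=(0,2\,\Id,0)$. Choose smooth functions $\gamma,\omega,\rho$, supported in $[0,1]$, $[2,3]$, $[3,4]$ respectively, with $\int\gamma=0$, $\int\gamma^2=1/2$, $\omega,\rho\ge0$ and $\int\omega=\int\rho=1$. Put
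\begin{gather*}
C_t=0,\qquad G_t=\gamma(t)\Id,\qquad F_t(x_1,x_2)=\omega(t)(-x_2,x_1),\\
f_1=0,\qquad f_2=\rho(t)(1+\cos|x|),\qquad c_{2,1}=3.
\end{gather*}
Let $c_{1,2}$ be smooth and nondecreasing, equal to $1$ on $[0,1]$ and to $3$ on $[2,4]$.

For $t\ge1$ we have $\theta_t=\Id$, $m_t\sim\N(0,\Id)$ and $Y_t=U_t$. Also $\E[m_tY_t^*]=\E[X_tY_t^*]=0$, so $m_t$ and $Y_t$ are independent. After time $1$ the only motion of $m_t$ is a rotation by one radian during $[2,3]$. The payoff is $g_2(Z_t,t)=\rho(t)(1+\phi(|m_t|))$, where
\[
\phi(r)=\E\cos|(r,0)+\Gamma|,\qquad\Gamma=(\Gamma_1,\Gamma_2)\sim\N(0,\Id).
\]
Switching at time $1$ when $\phi(|m_1|)>0$ shows that $v_1\ge\E\phi(|m_1|)^+$.

As $r\to\infty$, dominated convergence gives $\phi(r)-e^{-1/2}\cos r\to0$ and $\phi'(r)+e^{-1/2}\sin r\to0$. So $\phi$ has arbitrarily large zeros $r_0$ with $|\phi'|\ge1/4$ on $[r_0-1,r_0+1]$. Fix a large one, and put
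\[
a=(r_0^2-4)^{1/2},\qquad D=[-a,a]^2\times[-2a,2a]^2,\qquad\e=5a^{-2}e^{-a^2/2}.
\]
The coordinates of $m_t$ and $Y_t$ are centered, with variances at most $1$ and $4$. Hence
\[
\E\dist(Z_t,D)\le12\,\E(\Gamma_1-a)^+\le12(2\pi)^{-1/2}a^{-2}e^{-a^2/2}<\e,
\]
and \eqref{loc} holds for large $N$ by \eqref{euler}. Below, $o$ and $O$ refer to $N\to\infty$ with $a$ fixed, and $c$ denotes positive constants independent of $a$.

\smallskip\noindent
\emph{The limit $M\to\infty$.} By the law of large numbers and backward induction, $\tilde v$ converges almost surely and boundedly to the value $\hat v$ of the discrete switching problem for the following Markov chain $\hat\zeta=(\hat m,\hat Y)$. From a point of the cell $B$ at date $t_k$, it moves according to the law of $\zeta_{k+1}$ given $\zeta_k\in B$. In particular, $\hat\zeta_k$ has the law of $\zeta_k$. After time $1$, a step consists in redrawing $\bar Z_k$ given $p\,\bar Z_k\in B$, applying $\Id+\delta F_{t_k}$ to its first block, and projecting.

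During $[3,4]$ the chain stays in one cell. So the total payoff of mode $2$ is $1+H+o(1)$, where $H=\phi(|\hat m_{3N/4}|)\le1$. Starting from mode $1$, the profit is thus at most $H+o(1)$ if there is a switch before time $2$, and at most $0$ otherwise. Writing $H_\pm=\E[H^\pm\mid\hat\zeta_{N/2}]$, we get
\[
\hat v_1\le\E(H_+-H_-)^++o(1)=\E H^+-\E[H_+\wedge H_-]+o(1).
\]
Since $\phi$ is $1$-Lipschitz, $\E H^+\le v_1+\e+o(1)$. Therefore
\begin{equation}\label{gap}
v_1-\hat v_1\ge\E[H_+\wedge H_-]-\e-o(1).
\end{equation}

\smallskip\noindent
\emph{The chain forgets its radius.} Suppose that $\hat m_{N/2}$ has modulus in $[a+1/a,a+1]$ and argument in $[-2/3,-1/3]$. This sector lies inside the square $[-a,a]^2$, and for large $N$ it has probability at least $ce^{-a^2/2}$. The estimates which follow are uniform over such starting states.

Away from the boundary cells of the square, the redrawings move $\hat m$ by $O(N\Delta)=o(1)$ in total, so $\hat m$ follows the rotation up to $o(1)$. It reaches the strip $x_1\ge a-\Delta$ after turning by less than $2/3$, at a height $x_2$ within $o(1)$ of $[-\sqrt{2a+1},-\sqrt2]$.

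The covariance of the centered Gaussian vector $\bar Z_k$ is within $o(1)$ of that of $Z_{t_k}$, whose two blocks are independent. Hence, at a height $h\in[-a/2,a/2]$ in the strip, the density of the redrawn first coordinate $x\ge a-\Delta$ approaches
\[
e^{-x^2/2}\Big/\int_a^\infty e^{-u^2/2}\,du.
\]
The convergence is uniform in $x$, in $k$ and in the cell, and there is a fixed Gaussian majorant. The limiting density on $[a,\infty)$ has a mean $\Lambda\ge a$, and its value at $a$ is the same number $\Lambda$. With $\omega=\omega(t_k)$, the next position is the projection of $(x-\delta\omega h,\,h+\delta\omega x)+O(\Delta)$. Thus the increment of the height has mean $\delta\omega\Lambda+o(\delta)$ and variance $O(\delta^2)$, and the chain leaves the strip with probability $\delta\omega\Lambda h^++o(\delta)$.

By Doob's inequality, the height grows at speed $\omega\Lambda$ until the chain leaves, up to an error which tends to $0$ in probability. Reaching height $4$ takes a further angle of only $(4+\sqrt{2a+1})/\Lambda<1/3$. Multiplying the probabilities of staying, we find that the probability of still being in the strip at height $h\in[0,4]$ tends to
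\[
\exp\Bigl(-\int_0^hu\,du\Bigr)=e^{-h^2/2}.
\]
So the chain leaves at a height in $(1/2,1)$ with probability at least $c$, and likewise at a height in $(3,4)$.

After leaving at such a height $h$, the chain follows the rotation by less than one radian and meets no side of the square. Its final modulus is $\sqrt{a^2+h^2}+o(1)$. The two ranges of $h$ give moduli on opposite sides of $r_0$, at a distance between $1/a$ and $1$ from it. Hence $H_+\wedge H_-\ge c/a$ on the sector, and \eqref{gap} gives
\[
v_1-\hat v_1\ge ca^{-1}e^{-a^2/2}-\e-o(1)=(ca/5-1)\e-o(1).
\]
Since $a^2\sim2\log(1/\e)$ as $r_0\to\infty$, the proposition follows.
\end{proof}

\section{Summary and future research}
\noindent
In the Kalman--Bucy setting, with costs depending on time only, the error analysis of the scheme of \cite{LNO} comes down to one comparison of strategies and one telescoping sum. Two questions are left open. Under (L2) and \eqref{loc}, the worst localization error lies between $\e\sqrt{\log(1/\e)}$ and $\e^{1-o(1)}$, and we have not determined its exact order. Also, as in \cite{LNO}, our Lipschitz bound in \eqref{bounds} requires costs which do not depend on the state, and it would be of interest to remove this restriction.

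\end{document}
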